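# When Does an Incumbent Act? A short proof, with corrections, of the Fishman–Klunover theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fishman and Klunover (2020) study an incumbent who can pay to avert a possible disaster. They conclude that a voter who judges only her policy is better served than one who also judges her competence. We give a short proof, in which one comparison of averages yields both the equilibrium policy and the welfare ranking. If the probability of disaster has full support and prevention does not always conceal the state, the first voter induces a cutoff rule. If in addition the average probability differs from that cutoff, the second voter induces pooling and is strictly worse off. The original statements omit these conditions and, under the standard notion of Bayesian equilibrium, can fail without them. Our argument also shows what happens when the conditions are dropped.

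## 1. Introduction

An incumbent must decide whether to spend on preventing a disaster that may never come. If she is competent she knows how likely it is, and otherwise she knows only the average risk. A mayor who builds a levee, for example, may be accused of waste, while one who does not may be blamed for a flood.

The main theorem of Fishman and Klunover (2020), henceforth FK, consists of their Propositions 1–3. A backward looking voter, who asks only whether the policy was justified, leads the incumbent to act when her estimate of the risk exceeds a cutoff. A forward looking voter, who also dismisses her when her policy suggests incompetence, leads her to ignore what she knows. The first voter is better off.

We prove this theorem by treating the two types of incumbent as one decision maker, described by her estimate of the risk. Under a cutoff rule, the incumbents who act have higher estimates than those who do not, so their average estimate exceeds the overall average. This makes the voter approve of action, which fixes the cutoff. The same excess, multiplied by the probability of action, is the voter's welfare gain. The forward looking case reduces to the backward looking one.

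The proof uses no auxiliary lemma and no density. It also exposes cases in which FK's statements need correction. For example, with a uniformly distributed risk and a state that is always revealed, a forward looking voter admits a third equilibrium and does exactly as well in it as a backward looking one.

After a review of earlier work, section 2 recalls the model. Sections 3 and 4 treat the two voters, section 5 compares their welfare, section 6 varies their preferences, and section 7 concludes. Appendix 1 contains the proofs, and Appendix 2 shows why the corrections are needed.

**Related Literature**

The only earlier proof we know is FK's. It solves a separate optimization problem for each type, writes the voter's posterior as a ratio of integrals, and compares it with the prior through a covariance lemma. A second lemma deals in turn with mixed and pure strategies of the incompetent type, and welfare requires a further integral estimate in two cases. Here inequality (4) replaces both the covariance lemma and the welfare estimate, and pure and mixed strategies are handled together.

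We retain from FK the payoff comparison, the beliefs that support pooling, and two observations: posteriors about competence average to the prior, and a policy that lowers the posterior earns nothing. Deriving a cutoff from a monotone payoff difference is a standard single-crossing argument.

That reputational concerns can suppress private information is familiar from Scharfstein and Stein (1990) and Ottaviani and Sørensen (2006), and in elections from Canes-Wrone et al. (2001). Gailmard and Patty (2019) show that rational voters may punish disaster prevention when politicians' motives are private. None of these results is used below.

## 2. The model

The model is FK's. The state $S$ is bad ($B$) with probability $p'$ and good ($G$) otherwise. Here $p'$ is a random variable in $[0,1]$ with mean $p$. It is not almost surely constant, since otherwise there would be no private information about the risk. Thus $0<p<1$.

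Independently, the incumbent is competent with probability $q\in(0,1)$. Only she knows her type, and she observes $p'$ only if competent. She acts ($c=a$) or does not ($c=na$), so as to maximize her chance of reelection. The voter's utility is

$$(1)\qquad u=\begin{cases}1-p,& c=a,\\ 0,& c=na,\ S=B,\\ 1,& c=na,\ S=G.\end{cases}$$

The voter sees the policy. Inaction always reveals the state. Action conceals it with an exogenous probability $y\in[0,1]$ and reveals it otherwise.

**Timeline**

Nature draws $p'$, $S$ and the type → the incumbent chooses $c$ → $S$ may be revealed → the voter votes.

Let $z$ be the incumbent's own probability of $B$: $z=p'$ if she is competent and $z=p$ if not. Then $z$ is not almost surely constant and $E[z]=p$. Since her choice depends only on her information, $P(B\mid c)=E[z\mid c]$ for any policy $c$ that has positive probability. Put

$$t=\frac{1-y}{2-y}.$$

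We call the model *regular* if $y<1$ and $p'$ has support $[0,1]$. Regularity is assumed only where stated.

## 3. Backward looking voters

Let $p^{el}$ be the voter's probability of $B$ on election day. A backward looking voter reelects the incumbent with probability

$$(2)\qquad \begin{cases}1,& \text{if } c=a \text{ and } p^{el}>p,\ \text{ or } c=na \text{ and } p^{el}<p,\\ 1/2,& \text{if } p^{el}=p,\\ 0,&\text{otherwise.}\end{cases}$$

*Equilibrium.*

A profile $(\pi_c(p'),\pi_{nc})$ gives the probabilities with which the competent and incompetent types act. It is a (Bayesian) equilibrium if there are voter beliefs, obeying Bayes' rule where it applies, against which the incumbent's choice is optimal for each type and each $p'$. As usual, she takes these beliefs as given.

A profile has *cutoff* $k$ if the incumbent acts when $z>k$ and does not when $z<k$, with any behavior allowed at $z=k$. It is *pooling* if one policy is chosen with probability one, and *non-pooling* otherwise.

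**Proposition 1** *With a backward looking voter, a non-pooling profile is an equilibrium if and only if it has cutoff $t$. In a regular model, the equilibria are exactly the profiles with cutoff $t$, and none of them is pooling.*

Under any cutoff that separates some incumbents from others, action is evidence of above-average risk. The voter therefore rewards it when the state stays hidden, and $t$ is the cutoff that this reward induces.

## 4. Forward looking voters

Let $q^c$ be the probability of competence conditional on the policy $c$ alone, as in FK. A forward looking voter dismisses the incumbent if $q^c<q$ and otherwise follows (2).

**Proposition 2** *With a forward looking voter:*

a. *Always acting and never acting are both equilibria.*

b. *If $y<1$ and $p\ne t$, every equilibrium coincides almost surely with one of these two.*

c. *If $p=t$, a non-pooling profile is an equilibrium if and only if it has cutoff $t$ and $\pi_{nc}=E[\pi_c(p')]$.*

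d. *If $y=1$, then in every non-pooling equilibrium $E[z\mid a]<p$ and the incumbent is never reelected.*

Parts a and b are FK's conclusion, and parts c and d describe the exceptions. The incompetent type avoids a policy that damages her reputation as long as the other policy gives her some chance. If both policies are used, the two types must then act equally often. But this requires the incompetent type to mix, which she will do only when $p=t$.

## 5. Voter Welfare

Let $U_b$ be the backward looking voter's expected utility in a non-pooling equilibrium, which in a regular model means any equilibrium. Let $U_f$ be the forward looking voter's expected utility in any equilibrium.

**Proposition 3** *We have $U_b>1-p\ge U_f$, except in the non-pooling equilibria of Proposition 2c, where $U_f=U_b$. In particular, $U_b>U_f$ whenever $p\neq t$.*

## 6. Voter with different preferences

FK also consider a utility that, after rescaling, is (1) with the cost of action changed from $p$ to $\underline p$. Here $0<\underline p<1$, so that action is costly but better than a disaster. Rule (2) now compares $p^{el}$ with $\underline p$. The voter is *pro action* if $\underline p<p$ and *against action* if $\underline p>p$.

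**Proposition 4**

(i) *For a pro action voter, Propositions 1 and 2 hold unchanged.*

(ii) *For a voter against action, Proposition 2a holds. If $p\notin\{t,\ 1/2,\ 1/(2-y)\}$, so do 2b and 2d, the inequality in 2d becoming $E[z\mid a]<\underline p$.*

## 7. Conclusion

The voter's approval of action and his gain from it have a common source: under a non-pooling cutoff rule, action signals above-average risk. This observation gives a short proof of FK's theorem and shows where its statement must be qualified.

## Appendix 1: Proofs

**Proof of Proposition 1:** Let $r$ be the value of (2) after an action that conceals the state. The incumbent's chance of reelection is

$$(3)\qquad (1-y)z+yr\ \text{ if she acts},\qquad 1-z\ \text{ if she does not}.$$

The difference is $(2-y)(z-s)$, where $s=(1-yr)/(2-y)$. So a profile is a best reply exactly when it has cutoff $s$, and $r=1$ gives $s=t$.

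In any non-pooling profile with a cutoff $k$, we have $E[z\mid na]\le k\le E[z\mid a]$. These are not both equalities, since $z$ is not almost surely $k$. As $p$ is an average of the two conditional means with positive weights,

$$(4)\qquad E[z\mid a]>p.$$

Such a profile therefore induces $r=1$.

Hence a non-pooling equilibrium, which has cutoff $s$, induces $r=1$ and has cutoff $t$. Conversely, a non-pooling profile with cutoff $t$ induces $r=1$, to which it is a best reply.

In a regular model $0<s<1$ for every $r$, and $z$ falls on each side of $s$ with positive probability. So neither an equilibrium nor a profile with cutoff $t$ can be pooling. QED

**Proof of Proposition 2:** For part a, let the voter attribute the unused policy to the incompetent type. A deviation then earns 0.

Now take a non-pooling equilibrium, and suppose that some policy $c$ has $q^c<q$. Since $q^c<1$, the incompetent type sometimes chooses $c$, and it earns her 0. The two posteriors average to $q$, so the other policy has a posterior above $q$ and earns her the amount in (3) at $z=p$. By optimality this amount is also 0. As $0<p<1$, the other policy must be $a$, with $y=1$ and $r=0$. Then $E[z\mid a]<p$ and neither policy ever leads to reelection, as in part d.

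Otherwise $q^a=q^{na}=q$, which for a non-pooling profile is equivalent to $\pi_{nc}=E[\pi_c(p')]$. Facing any such profile the two voters vote alike, so by Proposition 1 it is an equilibrium if and only if it has cutoff $t$. Moreover $\pi_{nc}=P(a)\in(0,1)$, which cutoff $t$ permits only if $p=t$. Since $y=1$ gives $t=0<p$, parts b, c and d follow. QED

**Proof of Proposition 3:** Given $z$, inaction is worth $1-z$ to the voter, and acting adds $z-p$. His expected utility under any profile is therefore

$$(5)\qquad 1-p+E\big[(z-p)\mathbf 1_{\{c=a\}}\big].$$

By (4), the last term is positive in a non-pooling backward looking equilibrium. It is zero under pooling and negative in the equilibria of Proposition 2d. In the case of Proposition 2c, both profiles have cutoff $p$, so for both it equals $E[\max(z-p,0)]$. QED

**Proof of Proposition 4:** The payoffs (3) depend on $\underline p$ only through $r$. If $\underline p<p$, then (4) still gives $r=1$, and $r=0$ still gives $E[z\mid a]<p$. The proofs above therefore apply unchanged.

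If $\underline p>p$, the proof of Proposition 2 applies up to its use of Proposition 1, with $r=0$ now meaning $E[z\mid a]<\underline p$. In the remaining case the incompetent type mixes, so $p=s$ by (3). The values $r=1,\ 1/2,\ 0$ give $s=t,\ 1/2,\ 1/(2-y)$, which are excluded. QED

## Appendix 2: Discussion of the exceptional cases

This appendix accounts for the differences between our statements and FK's. Nothing in it is needed for the proofs above.

*The case $p=t$.* Let $p'$ be uniform on $[0,1]$ and $y=0$, so that $p=t=1/2$. Let the competent type act when $p'>1/2$, and let the incompetent type toss a fair coin. By Proposition 2c this is a forward looking equilibrium, and by (5), $U_f=U_b=1/2+q/8$. This contradicts FK's Propositions 2 and 3 as printed. The proof of their Lemma 2 omits the case in which the incompetent type is indifferent.

Each value excluded in Proposition 4(ii) can be an exception too. Take a regular model with $p$ equal to that value, and a profile with cutoff $p$ and $\pi_{nc}=E[\pi_c(p')]$. Then $m=E[z\mid a]$ lies in $(p,1)$. Choosing $\underline p\in(p,m)$, $\underline p=m$ or $\underline p\in(m,1)$, respectively, gives the $r$ for which $s=p$. The profile is then a non-pooling equilibrium.

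*The case $y=1$ with a forward looking voter.* Let the competent type act exactly when $p'<p$, and let the incompetent type never act. Then $q^{na}<q$ and $E[z\mid a]<p$. Both policies earn 0, so this is an equilibrium of the kind in Proposition 2d.

*Models that are not regular.* Proposition 1 gives all non-pooling backward looking equilibria. The pooling ones can be read from (3).

- If everyone acts, then $r=1/2$ and $s=1/2$. This is an equilibrium outcome exactly when $p'\ge1/2$ almost surely.
- If nobody acts, Bayes' rule does not restrict $r$, and the largest available cutoff is $1/(2-y)$. This is an equilibrium outcome exactly when $p'\le1/(2-y)$ almost surely.

Both outcomes give utility $1-p$, so Proposition 3 cannot be extended to them.

Nor can regularity simply be deleted from Proposition 1. Take $y=1/2$ with $p'$ uniform on $[2/5,1]$, or $y=1$ with $p'$ uniform on $[0,1]$. Under cutoff $t$ everyone acts almost surely, yet $P(p'<1/2)>0$, so this is not an equilibrium. For $y=1$, FK add the requirement $\pi_c(0)<1$. If $p'$ has an atom at 0, this makes the profile non-pooling, and Proposition 1 confirms that it is an equilibrium. For a pro action voter, both pooling outcomes are compatible with $r=1$, so every profile with cutoff $t$ is an equilibrium even without regularity.

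At the end of their proof of Proposition 2, FK read an unexpected action as a sign of high risk, so that $r=1$. If this restriction on beliefs is imposed, every backward looking equilibrium follows cutoff $t$ almost surely, whether or not the model is regular. Indeed, if nobody acts then $s=t$, and if everyone acts then $z\ge s\ge t$ almost surely.

*Null sets.* In a regular model, a pooling forward looking equilibrium prescribes the same policy at every $p'\in(0,1)$, and not merely almost surely. The unused policy must have $q^c<q$, since otherwise the two voters would vote alike, contradicting Proposition 1. It therefore earns 0, while by (3) the other policy earns a positive amount for $0<z<1$. The endpoints cannot be included in general. When nobody acts, an incumbent with $p'=1$ earns 0 either way, and her choice is free if $P(p'=1)=0$.
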